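\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}

\begin{document}
\title{Extremal spectral gaps of regular graphs with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for all but finitely many pairs of a degree $d$ and an odd loop length $\ell$, Husimi graphs attain the largest limiting spectral gap among all $d$-regular graphs with at least as many loops of length at most $\ell$. Every optimal sequence converges locally to the Husimi tree. For even $\ell$ the same holds if linearly independent loops are counted, and it fails for infinitely many degrees if all loops are counted. We also show that a clustering coefficient $\cl$ forces a second eigenvalue of at least $\cl(d-1)+2\sqrt{(1-\cl)(d-1)}-o(1)$, provided $(1-\cl)^{3/2}\sqrt{d-1}>4-2\cl$. This bound is attained only by graphs that converge to a tree of cliques.
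\end{abstract}
\maketitle

The spectral gap of a network sets the rate of diffusion on it and enters the stability criterion for synchronization \cite{Hoory,Pec}. For large $d$-regular graphs the best possible gap is known. The second eigenvalue is at least $2\sqrt{d-1}-o(1)$ by the Alon--Boppana theorem, and random regular graphs, which have almost no short loops, reach this value \cite{AB}.

Many networks, however, are rich in short loops \cite{WS}. Metz, Neri and Boll\'e \cite{MNB} computed the spectrum of \textit{Husimi graphs}, in which every vertex lies on the same number of loops and the loops are glued together in a tree-like way. They found that short loops reduce the gap. This leaves open how much of the loss is due to the presence of the loops and how much to their arrangement.

Several lower bounds are known. Paschke \cite{Paschke} found the least spectral radius of an infinite vertex-transitive graph containing a loop of a given length, and Mohar \cite{Mohar} obtained a strict improvement of the Alon--Boppana bound when every vertex lies on a short loop. Chapman, Linial and Peled \cite{CLP} proved the sharp bound $\nu+2\sqrt{d-1-\nu}$ when \textit{every} edge lies in exactly $\nu$ triangles (see also \cite{FengLi}). Without such homogeneity, Ab\'ert, Glasner and Vir\'ag \cite{AGV} showed that a density $\gamma$ of loops of length $\ell$ raises the spectral radius by a relative amount at least of order $\gamma\,\ell^{-1}16^{-\ell}(d-1)^{-3\ell}$. Lyons and Peres \cite{LP} studied related questions through nonbacktracking walks. We know of no earlier determination of the optimum when only a positive density of loops is prescribed.

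In this letter we show that, for all but finitely many $(d,\ell)$, the cavity equation of \cite{MNB} becomes an inequality on arbitrary regular graphs, in which loops may overlap and be spread unevenly. This gives the exact optimum, and the unique optimal local structure, at every loop density for which a Husimi tree exists. The answer depends on the parity of $\ell$, because three loops of even length can share their edges in a way that improves the gap. For triangles and large degree we also treat clustering coefficients of order one.

\paragraph{Regular graphs with a given number of loops}

Graphs are simple, a \textit{loop} is a cycle without repeated vertices, and $q=d-1\ge2$. We write $A$ for the adjacency matrix and $\lambda_2$ for its second largest eigenvalue. For an integer $1\le\gamma\le d/2$, the \textit{Husimi tree} $T_\gamma$ is the Cayley graph of the free product of $\gamma$ copies of $\mathbb{Z}_\ell$ and $d-2\gamma$ copies of $\mathbb{Z}_2$. The $(\ell,k)$ Husimi graphs of \cite{MNB} have $d=2k$ and $\gamma=k$.

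Let $A_\ell$ be the adjacency matrix of one loop of length $\ell\ge3$. Given $s>0$, choose $\alpha>2$ so that $(\alpha-A_\ell)^{-1}$ has diagonal entries $s$, and denote its entry on an edge by $s\,r_\ell(s)$. The same construction for a single edge gives $r_\infty(s)=(\sqrt{1+4s^2}-1)/(2s)$. For real $\gamma>0$ define
\begin{equation}
K(s)=\frac1s+(d-2\gamma)\,r_\infty(s)+2\gamma\,r_\ell(s),\qquad \Lambda=\Lambda(d,\ell,\gamma)=\inf_{s>0}K(s).
\label{K}
\end{equation}
For $d=2\gamma$, the equation $z=K(s)$ is the cavity equation of \cite{MNB}, whose variable $G_s$ is $2r_\ell$.

A \textit{theta graph} consists of three internally disjoint paths with common ends. A family of loops of length at most $\ell$ is \textit{admissible} if no three of its members of length exactly $\ell$ are the three loops of a theta graph. The paths of such a theta graph would have length $\ell/2$, so for odd $\ell$ every family is admissible. For any $\ell$, a family that is linearly independent in the cycle space is admissible.

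\begin{theorem}\label{main}
There is an absolute constant $M$ with the following property. Let $d,\ell\ge3$ satisfy $q^\ell\ge M$, and let $0<\gamma\le q^{\ell/3}$. Let $G_N$ be $d$-regular graphs on $N\to\infty$ vertices, each with an admissible family of at least $(\gamma-o(1))N/\ell$ loops of length at most $\ell$. Then
\[
\liminf\lambda_2(G_N)\ge\Lambda(d,\ell,\gamma).
\]
A sequence of this kind with $\lambda_2(G_N)\to\Lambda$ exists if and only if $\gamma$ is an integer not exceeding $d/2$. Every such sequence converges locally to $T_\gamma$.
\end{theorem}

The range of $\gamma$ contains $(0,d/2]$. The \textit{clustering coefficient} of a $d$-regular graph is the mean number of triangles on an edge, divided by $q$.

\begin{theorem}\label{tri}
Let $G_N$ be $d$-regular graphs on $N\to\infty$ vertices whose clustering coefficients tend to $\cl$, where $(1-\cl)^{3/2}\sqrt q>4-2\cl$. Then
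\[
\liminf\lambda_2(G_N)\ge \cl q+2\sqrt{(1-\cl)q}.
\]
A sequence with $\lambda_2(G_N)$ tending to this bound exists if and only if $\cl q+1$ is an integer dividing $d$. Every such sequence converges locally to the $d$-regular tree of cliques of size $\cl q+2$.
\end{theorem}

The hypothesis holds for all $\cl\le1/2$ when $d\ge74$, and for the triangular Husimi graphs when $k\ge10$. Neither admissibility nor the exclusion of small parameters can be dropped from Theorem \ref{main}.

\begin{theorem}\label{even}
Let $\ell\ge4$ be even and $k$ a positive multiple of $3\ell$, or let $\ell=k=3$. There are $2k$-regular graphs $G_N$ with $N\to\infty$ vertices and $kN/\ell$ loops of length $\ell$ such that $\limsup\lambda_2(G_N)<\Lambda(2k,\ell,k)$.
\end{theorem}

We prove the lower bounds and uniqueness first, and construct the examples at the end. Pass to a subsequence along which $\lambda_2\to\rho$ and the graphs, with their families of loops, converge locally to a unimodular random rooted graph $G$ with a family $\cC$ \cite{AL}. The eigenvalue distributions converge to the expected spectral measure at the root. As $A$ has nonnegative entries, $2\sqrt q\le\|A\|\le\rho$ almost surely. We assume that $\rho$ is at most the claimed bound, and show that it equals the bound and that $G$ is the claimed tree.

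We write $\E$ for an average at the root, and $\langle\sum\cdots\rangle$ for the mean per vertex of a sum over edges, loops or other finite connected configurations. By the mass transport principle \cite{AL}, such sums can be double counted as in a finite graph. In the setting of Theorem \ref{main} we have $\bar\gamma:=\ell\langle\sum_{C\in\cC}1\rangle\ge\gamma$.

\paragraph{Cavity equations on an arbitrary graph}

Let $z>\rho$, write $z=1/t+qt$ with $0<t<q^{-1/2}$, and put
\[
u=t^2\le\tfrac12,\qquad \kappa=1-qu,\qquad \beta=\frac{1-u}{1+u}.
\]
Throughout the proof of Theorem \ref{main}, walks are nonbacktracking, and a walk of length $n$ has weight $t^n$. The total weight $\cN_{ab}$ of the walks from $a$ to $b$ is given by the classical formula $\cN=(1/t-t)(z-A)^{-1}$. In particular $\cN$ is bounded and positive definite.

Let $x_v=\cN_{vv}-1$ be the weight of the nonempty closed walks at $v$. For an edge $e=vw$, let $y_{vw}$ count those that start with the step $v\to w$, let $h_{vw}$ count those that also end with $w\to v$, and let $c_e=y_{vw}-h_{vw}$. A \textit{circuit at $e$} is a closed walk that starts with $v\to w$ and never uses $e$ again. Let $b_e$ be the weight of these circuits. By reversal, $b_e$ and $c_e$ do not depend on the orientation of $e$.

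Sorting the walks from $v$ to $w$ by their last step gives
\begin{equation}
\cN_{vw}=t(1+x_v-y_{vw})+y_{vw}/t .
\label{Nvw}
\end{equation}
Removing the first and last steps gives $h_{vw}=u(x_w-h_{wv}-2c_e)$. Solving this together with its mirror image,
\begin{equation}
h_{vw}=u\Big[\frac{x_w-ux_v}{1-u^2}-\frac{2c_e}{1+u}\Big],\qquad
y_{vw}=\frac{u(x_w-ux_v)}{1-u^2}+\beta c_e .
\label{hy}
\end{equation}
Next consider the walks whose first and last steps are on $e$, leaving out the weight of the last step. Indexed by the orientations of these two steps, they form a $2\times2$ matrix with diagonal entries $1+c_e$ and off-diagonal entries $h_{vw}/t$ and $h_{wv}/t$. Cutting the walks at each use of $e$ shows that this matrix is $(I-F)^{-1}$, where $F$ has diagonal entries $b_e<1$. Hence
\begin{equation}
c_e=\frac{b_e}{1-b_e}+\frac{h_{vw}h_{wv}}{u(1+c_e)} .
\label{edge}
\end{equation}
Equations (\ref{Nvw})--(\ref{edge}) do not use regularity. In a $d$-regular graph, $x_v=\sum_{w\sim v}y_{vw}$ becomes
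\begin{equation}
\kappa x_v+\frac{u}{1-u}\sum_{w\sim v}(x_v-x_w)=(1-u)\sum_{e\ni v}c_e .
\label{vertex}
\end{equation}

Now fix a loop $C$ of length $\ell$. A \textit{bridge} of $C$ is a walk, other than an edge of $C$, that joins two distinct vertices of $C$ and has no interior vertex on $C$. A \textit{decoration} at $i\in C$ is a nonempty closed walk at $i$ that avoids the other vertices of $C$. Let $\xi_i$ be the weight of the decorations at $i$, and let $\theta_i=\xi_i/(1+\xi_i)$. We claim that
\begin{equation}
\theta_i(1+x_i)=x_i-y_{i,i+1}-y_{i,i-1}-\chi_i ,
\label{theta}
\end{equation}
where $\chi_i$ lies between $0$ and the weight of the closed walks at $i$ that begin with a bridge.

Indeed, $w=x_i-y_{i,i+1}-y_{i,i-1}$ counts the closed walks that begin with a decoration or a bridge. Let $w_0$ count the first kind. Removing the longest initial decoration gives $w_0\le\xi_i(1+x_i-w_0)$. Prefixing a decoration to a closed walk that is empty or starts along $C$ gives $w\ge\xi_i(1+x_i-w)$. Thus $w_0\le\theta_i(1+x_i)\le w$, as claimed.

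Let $\cN_0$ be the walk matrix of $C$, or of the path $C-e$, taken by itself. Let $\Xi$ and $\Theta$ be the diagonal matrices of the $\xi_i$ and $\theta_i$, which we assume small. A decoration removes the nonbacktracking constraint between the segments before and after it. Inserting decorations therefore changes $\cN_0$ into
\begin{equation}
\cN_0+\cN_0\Xi\sum_{n\ge0}\big[(\cN_0-I)\Xi\big]^n\cN_0=(\cN_0^{-1}-\Theta)^{-1}.
\label{insert}
\end{equation}
For the path, $(\cN_0)_{ij}=t^{|i-j|}$ and $\cN_0^{-1}$ is tridiagonal. The corner entry of (\ref{insert}) then shows that the circuits at $e\in C$ containing no bridge of $C$ have total weight
\begin{equation}
\cY(\theta_1,\dots,\theta_\ell)=t^\ell\big/\det\big(\delta_{ij}-t^{|i-j|}\theta_j\big),
\label{Y}
\end{equation}
with the vertices numbered along $C-e$. Chronological loop erasure of such a circuit, after its first step, gives the path $C-e$. These sets of circuits are therefore disjoint for different loops through $e$.

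\paragraph{The Husimi solution}

We use the parameters
\[
L=\ell\log q,\qquad \tau=e^{-L/24},\qquad \tau'=L^5\tau,\qquad \kappa_0=\tau^{3/2}.
\]
From here to the end of the proof, $o(\cdot)$ refers to $L\to\infty$, uniformly in everything else. Constants in $O(\cdot)$ are absolute, $\tO(\cdot)$ allows a fixed power of $L$, and $\epsilon$ is a small positive absolute constant that may change from line to line. We have $\ell=O(L)$, $t^\ell\le u\tau^4$ and $\gamma t^\ell\le\tau^4$. We only consider $\kappa\le\kappa_0$, so that $du$ is of order one.

For $x_v,x_w,b_e$ in a fixed neighborhood of zero, eqs.~(\ref{hy}) and (\ref{edge}) have a unique small solution $c_e=\Psi(x_v,x_w,b_e)$. It is analytic in these variables and in $u\in[0,1/2]$, and it equals $b_e/(1-b_e)$ at $u=0$. Writing $\Psi(x,x',b)=\Psi(x,x',0)+bR(x,x',b)$, we find
\begin{equation}
\Psi(x,x',0)=u\Big[\frac{(x+x')^2}{4(1+u)^2}-\frac{(x-x')^2}{4(1-u)^2}+O_3\Big],\qquad
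R=\frac1{1-b}+u\Big[\frac{4b-2(x+x')}{(1+u)^2}+O_2\Big],
\label{Psi}
\end{equation}
where $O_n$ is an analytic function vanishing to order $n$. In particular $R$ increases with $b$.

Take one loop and attach a copy of the same graph at each vertex. Then $\chi_i=0$, the $\theta_i$ have a common value $\theta$, and $b_e=\cY(\theta,\dots,\theta)$. By (\ref{insert}), the matrix $t\cN/(1-u)$ on the loop is $(\alpha-A_\ell)^{-1}$, with $\alpha=[1+u-(1-u)\theta]/t$. Equations (\ref{Nvw})--(\ref{edge}) and (\ref{theta}) become identities between rational functions of $\theta$. They hold for infinitely many $\theta$, as one sees by attaching long loops, and hence identically.

Given $0\le\mu=O(\kappa_0)$, we can choose $\theta=\theta_*=O(\kappa_0)$ so that $x=\mu$. This is because $x=O(t^\ell)$ at $\theta=0$ and $dx/d\theta=(\cN^2)_{ii}$ is of order one. A single edge is treated in the same way, with $b_e=0$. Put
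\[
b_*=\cY(\theta_*,\dots,\theta_*),\qquad c_0=\Psi(\mu,\mu,0)=O(u\mu^2),\qquad \Delta=b_*R(\mu,\mu,b_*)=t^\ell(1+O(\tau)).
\]
With $s=t(1+\mu)/(1-u)$, eqs.~(\ref{Nvw}) and (\ref{hy}) give
\[
s\,r_\infty(s)=\frac{u}{1-u}+\frac{2u\mu}{1-u^2}+\beta c_0,\qquad s\,r_\ell(s)=s\,r_\infty(s)+\beta\Delta .
\]
Substitution in (\ref{K}) yields
\begin{equation}
(1+u)\,s\,[K(s)-z]=(1-u)(dc_0+2\gamma\Delta)-\kappa\mu .
\label{ref}
\end{equation}
The right side is negative for $\kappa=\kappa_0$ and $\mu=\epsilon\kappa_0$. The value $z_0$ of $z$ that corresponds to $\kappa_0$ thus exceeds $\Lambda$, and hence $\rho$. We fix $z\in(\rho,z_0]$ and look for a $\mu$ that makes (\ref{ref}) nonpositive.

\paragraph{Contribution of the edges}

We average eq.~(\ref{vertex}) against a decreasing function of $x_v$, whose slope will be chosen to cancel the effect of an uneven distribution of loops. Let $\phi(x)=x$ for $x\le\tau$ and $\phi(x)=\tau+\tau\log(x/\tau)$ for $x>\tau$. For $2\le p\le2\ell$ define
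\[
m(x)=e^{-p(\phi(x)-\mu)},\qquad \bar x=\min(x,\tau),\qquad
\omega(x)=\begin{cases}(x-\mu)^2,&x\le\tau,\\ \tau x\,m(x),&x>\tau,\end{cases}
\]
and write $m_v=m(x_v)$ and $\omega_v=\omega(x_v)$. The function $x\,m(x)$ is increasing. Multiplying (\ref{vertex}) by $m_v$ gives $\langle\sum_eU_e\rangle=0$, where
\[
U_e=(1-u)(m_v+m_w)c_e-\frac\kappa d(m_vx_v+m_wx_w)-\frac u{1-u}(m_v-m_w)(x_v-x_w).
\]
An edge is \textit{low} if $x_v,x_w\le\tau$, and \textit{high} otherwise. Set $B_e=b_eR(x_v,x_w,b_e)$ on low edges and $B_e=(b_e+c_e)/2$ on high edges.

\begin{lemma}\label{edges}
Let $a_0=2(1-u)c_0-2\kappa\mu/d$. There is a number $a_1=O(u\kappa_0)$ such that every edge satisfies
\[
U_e\ge a_0+a_1(\bar x_v+\bar x_w-2\mu)+\epsilon u(\omega_v+\omega_w)+(1-u)(m_v+m_w)B_e .
\]
\end{lemma}

\begin{proof}
Let $V=U_e-(1-u)(m_v+m_w)B_e$. On low edges, $V$ is a smooth symmetric function of $(x_v,x_w)\in[0,\tau]^2$. By (\ref{Psi}), its Hessian differs by $o(u)$ from that of
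\[
u\Big[\frac{(1-u)(x_v+x_w)^2}{2(1+u)^2}+\frac{p-1/2}{1-u}(x_v-x_w)^2\Big].
\]
At $(\mu,\mu)$ its value is $a_0$ and its partial derivatives are $O(u\kappa_0)$. Taylor's theorem gives the claim.

On a high edge let $X=x_v\ge x_w$. The terms containing $a_0$, $a_1$ and $\kappa/d$ are $o(u\tau Xm(X))$, and $\omega_v+\omega_w=O(\tau Xm(X))$. It is therefore enough to show
\[
m(X)(c_e-b_e)+u(m_w-m_v)(x_v-x_w)\ge\epsilon u\tau Xm(X).
\]
If $x_w\le3X/4$, then $\phi(X)-\phi(x_w)\ge\tau/4$ and the second term suffices. If $c_e>X/16$, then (\ref{edge}) gives $c_e-b_e\ge c_e^2/(1+c_e)\ge\epsilon\tau X$. In the remaining case (\ref{hy}) gives $h_{vw},h_{wv}\ge uX/8$, and (\ref{edge}) gives $c_e-b_e\ge uX^2/[64(1+X)]\ge\epsilon u\tau X$.
\end{proof}

Averaging the lemma with $\mu=0$ and $p=2$ gives $\E\bar x^2=O(\kappa_0)\,\E\bar x$, so $\E\bar x=O(\kappa_0)$. From now on we take $\mu=\E\bar x$. The term containing $a_1$ then averages to zero.

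\paragraph{Contribution of the loops}

A vertex is \textit{light} if $x_v\le\tau'$. An edge or loop is light if all its vertices are, and \textit{heavy} means not light. Let $\cC_0$ consist of the light loops of length exactly $\ell$ in $\cC$. For $e\in C\in\cC$ we define a share $Y_{C,e}$ of $b_e$.
\begin{itemize}
\item If $C\in\cC_0$, we assign to $C$ all circuits at $e$ without a bridge of $C$. Their weight is $Y_{C,e}=\cY(\theta_1,\dots,\theta_\ell)=(1+o(1))t^\ell$.
\item If $C$ is heavy and of length $\ell$, we assign to it only $C$ itself, and $Y_{C,e}=t^\ell$.
\item If $|C|<\ell$, we assign no circuit and set $Y_{C,e}=\frac9{10}t^{|C|}$.
\end{itemize}
An unassigned circuit is called \textit{spare}. The surplus $S_e=b_e-\sum_{C\ni e}Y_{C,e}$ contains at least a tenth of the weight of every spare circuit at $e$, and the full weight of those of length at least $\ell$. Put
\[
S=\av{\sum_{e\ \rm light}S_e},\qquad
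\Sigma=\av{\sum_{e=vw}(m_v+m_w)\big[S_e+\tfrac12(c_e-b_e)1_{e\ \rm high}\big]}\ge(2-o(1))S .
\]
Let $R_{C,e}=R(x_v,x_w,Y_{C,e})$ on low edges and $R_{C,e}=1$ on high edges, and define
\[
W_C=\sum_{e=vw\in C}(m_v+m_w)Y_{C,e}R_{C,e}.
\]
Since $R$ increases with $b$, Lemma \ref{edges} implies
\begin{equation}
0\ge(1-u)dc_0-\kappa\mu+\epsilon\,\E\omega+(1-u)\Big[\av{\sum_{C\in\cC}W_C}+(1-o(1))\Sigma\Big].
\label{master}
\end{equation}
In view of (\ref{ref}), we need each loop to contribute $2\ell\Delta$, up to losses that $\Sigma$ and $\E\omega$ can absorb. For $C\in\cC_0$ the loss is measured by
\[
D_C=\sum_{i\in C}\chi_i+2\beta\sum_{e\in C}(b_e-Y_{C,e}).
\]

\begin{lemma}\label{light}
One can choose $p\in[2,2\ell]$ so that, for all $C\in\cC_0$,
\[
W_C\ge2\ell\Delta-(2+o(1))\ell t^\ell D_C-\tO(t^\ell)\sum_{i\in C}(x_i-\mu)^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta_i=x_i-\mu$, $\delta_i=\theta_i-\theta_*$, $Y_e=Y_{C,e}$ and $H=\sum_i|\eta_i|+D_C=\tO(\tau)$. Equations (\ref{theta}) and (\ref{hy}), with $c_e=\Psi$, express $\theta_i$ as a smooth function of $x_{i-1},x_i,x_{i+1},\chi_i$ and the two adjacent $b_e$. Its first two derivatives are bounded, and it takes the value $\theta_*$ at the Husimi solution. Also $Y_e-b_*=O(t^\ell\sum|\delta_i|)$ by (\ref{Y}). It follows that
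\begin{equation}
\sum_i|\delta_i|=O(H).
\label{delta}
\end{equation}
Expanding to first order and summing around the loop,
\begin{align*}
\sum_i\delta_i&=(\beta+o(1))\sum_i\eta_i-(1+o(1))D_C-(2\beta+o(1))\sum_e(Y_e-b_*)+\tO(H^2),\\
\sum_e(Y_e-b_*)&=(1+o(1))\,\ell t^\ell\sum_i\delta_i+\tO(t^\ell H^2).
\end{align*}
By rotation symmetry, the coefficients of $\sum\eta_i$, $\sum\delta_i$ and $\sum(Y_e-b_*)$ are sums of derivatives at the Husimi solution. They do not depend on $C$.

On a light high edge, $R(x_v,x_w,Y_e)\le1$ by (\ref{Psi}), because $t^\ell=o(u\tau)$. Moreover $m_i\ge1-p\eta_i$. Hence
\begin{align*}
W_C&\ge\sum_{e=vw\in C}\big(2-p(\eta_v+\eta_w)\big)Y_eR(x_v,x_w,Y_e)\\
&=2\ell\Delta+2\Delta(p_*-p)\sum_i\eta_i-(2+o(1))\ell t^\ell D_C+\tO(t^\ell H^2),
\end{align*}
where $p_*=(1+o(1))\ell\beta-4u/(1+u)^2$ depends on neither $C$ nor $p$.

We take $p=p_*$. This lies in $[2,2\ell]$: for $\ell\ge10$ use $\beta\ge1/3$, and for $\ell<10$ use $u=o(1)$. Finally, $H^2\le2\ell\sum\eta_i^2+\tO(\tau)D_C$.
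\end{proof}

A light vertex lies on at most $\tau't^{-\ell}$ loops of length $\ell$, and it satisfies $(x-\mu)^2=\tO(\omega)$. The last term of Lemma \ref{light}, summed over $\cC_0$, is therefore $o(\E\omega)$ per vertex.

\begin{lemma}\label{heavy}
$\big\langle\sum_{C\in\cC\setminus\cC_0}(2\ell\Delta-W_C)_+\big\rangle=o(\Sigma)$.
\end{lemma}

\begin{proof}
For $3\le n<\ell$ and large $L$ we have $nt^n\ge(\ell-1)t^{\ell-1}\ge\frac54\ell t^\ell$. Thus $W_C\ge2\ell\Delta$ for light loops shorter than $\ell$.

Let $C$ be heavy, and let $v$ maximize $x$ on $C$, with $X=x_v>\tau'$. Then $W_C\ge2\ell t^\ell m(X)(1-O(\tau))$. Since $1/m(X)\le(eX/\tau)^{p\tau}\le1+O(p\sqrt{\tau X})$, we obtain
\begin{equation}
2\ell\Delta-W_C\le O\big(\ell^2\sqrt{\tau X}\big)\,t^\ell m(X)=o\big(t^\ell Xm(X)\big).
\label{loss}
\end{equation}

Let $w,w'$ be the neighbors of $v$ on $C$. We have $X\ge x_w\ge h_{vw}/u+h_{wv}\ge h_{vw}/u+uh_{vw'}$, and likewise with $w$ and $w'$ exchanged. Adding the two inequalities gives $h_{vw}+h_{vw'}\le4X/5$.

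Every nonempty closed walk at $v$ not counted by $h_{vw}+h_{vw'}$ can be appended to one of the two orientations of $C$ without backtracking at either junction. The resulting walks are counted in $\sum_{e\ni v}c_e$. They are not loops, they determine $C$, and they weigh at least $t^\ell X/5$. All loops through $v$ are heavy, so these walks are counted in
\[
\sum_{e\ni v}\Big(c_e-\sum_{C'\ni e}Y_{C',e}\Big)=\sum_{e\ni v}(S_e+c_e-b_e).
\]
All edges at $v$ are high. Hence $\Sigma\ge\frac1{10}\langle\sum_{C\ \rm heavy}t^\ell Xm(X)\rangle$, and (\ref{loss}) completes the proof.
\end{proof}

\paragraph{Overlapping loops}

Two overlapping loops reduce each other's weight, but together they create new circuits. The next lemma shows that the gain exceeds the loss. It is the only place where the inequality uses admissibility.

\begin{lemma}\label{overlap}
$\ell t^\ell\big\langle\sum_{C\in\cC_0}D_C\big\rangle\le(0.93+o(1))\,S$.
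\end{lemma}

\begin{proof}
\textit{Two estimates on walks.} Let $a$ be a light vertex and $b\ne a$.
\begin{itemize}
\item[(i)] The walks of length $k$ from $a$ to $b$ weigh at most $t^k+\sqrt{\tau'}$.
\item[(ii)] If $b$ is light, then $\cN_{ab}\le2$. If also $Q$ is a walk of length $j$ from $a$ to $b$, all other walks from $a$ to $b$ weigh at most $\min(2,\tau't^{-j})$.
\end{itemize}
For (i), suppose there are $n$ such walks. For distinct $P$ and $Q$ among them, $PQ^{-1}$ reduces to a closed walk at $a$ of some length $2k-2i>0$. Each closed walk arises from at most $q^i\le t^{-2i}$ pairs, so $n(n-1)t^{2k}\le\tau'$. For (ii), positive definiteness gives $\cN_{ab}\le1+\tau'$, and for fixed $Q$ the reduction of $PQ^{-1}$ determines $P$.

\textit{Reduction to pairs of loops.} A \textit{twin} of $C\in\cC_0$ is a loop $C'\in\cC$ of length $\ell$ whose intersection with $C$ is a single path $Q$ with $j$ edges, where $1\le j\le\ell/2$. The symmetric difference $Z=C\triangle C'$ is a loop of length $2\ell-2j\ge\ell$. It is not in $\cC$, by its length if $j<\ell/2$ and by admissibility if $j=\ell/2$. Thus $Z$ is spare at each of its edges.

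Let $P$ be a bridge of $C$ from $a$ to $b$, and let $Q$ be a shortest arc of $C$ from $b$ to $a$. Then $QP$ is a circuit at the first edge of $Q$. If it is not spare, loop erasure shows that it is assigned to a twin $C'$ with $C\cap C'=Q$. In that case we say that $P$ belongs to $C'$. The bridges from $a$ to $b$ that belong to $C'$ weigh at most $(1+o(1))t^{\ell-j}$.

The closed walks that begin with a bridge $P$ of $C$ now fall into three classes:
\begin{itemize}
\item[(I)] $P$ belongs to no twin.
\item[(II)] $P$ belongs to a twin, and the rest of the walk is not the common path $Q$.
\item[(III)] $P$ belongs to a twin, and the rest of the walk is $Q$.
\end{itemize}
Class (III) weighs at most $(2+o(1))t^\ell$ per twin. Let $E_C$ be the weight of classes (I) and (II). Any other loop of $\cC$ that shares an edge with $C$ contains a bridge, and it is counted in $E_C$ unless it is a twin. Therefore
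\begin{equation}
D_C\le(1+o(1))\,t^\ell\sum_{\rm twins}(2+2j\beta)+O(\ell E_C)+2\sum_{e\in C}S_e .
\label{DC}
\end{equation}

\textit{Negligible terms.} Call a quantity negligible if it is $\tO(\sqrt\tau)S$. The last term of (\ref{DC}) contributes at most $2\ell\tau'S$ to the lemma, which is negligible.

We check that $\langle\sum_Ct^\ell E_C\rangle$ is negligible too. In class (I), the pair $(C,P)$ contributes at most $2t^{|QP|}t^{\ell-|Q|}$ by (ii). Fix the spare circuit $QP$ and the length of $Q$. The other arc of $C$ has length at least $\ell/2$, so its possible choices weigh at most $2\sqrt{\tau'}$ by (i).

In class (II), the pair $(C,C')$ contributes $O(t^{|Z|}t^j\min(2,\tau't^{-j}))$ by (ii). Fix $Z$ and an edge of $C\setminus Q$ oriented away from an end of $Q$. This determines $j$ and both ends of $Q$. Summing over $Q$ with (i) leaves the factor $(t^j+\sqrt{\tau'})\min(2,\tau't^{-j})\le3\sqrt{\tau'}$.

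In the first term of (\ref{DC}), each ordered pair $(C,C')$ contributes $\tO(t^{2\ell})=\tO(t^{|Z|}t^{2j})$ to the lemma. The same summation over $Q$ shows that the pairs with $t^{2j}\le\tau'$ are negligible. We may thus assume $t^{2j}>\tau'$. Then $j<\ell/24$, and no light vertex has a nonempty closed walk of length at most $2j$.

We also discard the pairs for which $Z$ does not determine $Q$. Let $a,b$ be the ends of $Q$. Suppose that another path $Q'$ of length $j$ joins two antipodal vertices $a',b'$ of $Z$ and is otherwise disjoint from $Z$. Its ends are not $a,b$, since this would give a closed walk of length at most $2j$ at $a$. So we may suppose that $a'$ lies on $C\setminus Q$, at $k$ steps from $a$ along this arc, and that $b'$ lies on $C'\setminus Q$, at $k$ steps from $b$.

Exchanging $a$ and $b$ replaces $k$ by $\ell-j-k$, so we can arrange that $k\le\ell/2$ and $2j+2k\ne\ell$. Go from $a'$ to $a$ along $Z$, then along $Q$, from $b$ to $b'$ along $Z$, and back along $Q'$. This is a circuit $Z'$ of length $2j+2k$ at a light edge. It is spare: its length differs from $\ell$ and is at most $\ell+2j$, so if it were assigned it would contain a decoration of length at most $2j$ at a light vertex.

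Given $Z'$ and $j$, the pair $(C,C')$ is determined by two further paths of length $\ell-j-k\ge\ell/4$, each with a light end. Since $t^{2\ell}=t^{|Z'|}t^{2(\ell-j-k)}$, estimate (i) shows that these pairs are negligible.

\textit{The main term.} Each remaining ordered pair contributes $(1+o(1))\ell t^{2\ell}(2+2j\beta)$ to the lemma. At each of the $\ell-j$ edges of $C\setminus Q$ it provides the spare circuit $Z$, of weight $t^{2\ell-2j}$. Different pairs provide different combinations of an edge and a circuit.

If $j=1$, each of these edges has a second spare circuit, of weight $t^{2\ell}$. It runs around $C$ and around $C'$, using the common edge twice in the same direction. It is spare because its loop erasure is that of $C$ while it contains a bridge of $C$, and it determines the pair.

Up to the factor $1+o(1)$, the ratio of the contribution to the surplus provided is $\ell/(\ell-j)\le24/23$ times
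\[
\frac{(2+2\beta)u}{1+u}=\frac{4u}{(1+u)^2}\le\frac89\quad(j=1),\qquad
(2+2j\beta)u^j\le\frac12+2\beta u<\frac89\quad(j\ge2).
\]
Here we used $\beta u\le3-2\sqrt2$. As $\frac{24}{23}\cdot\frac89<0.93$, the lemma follows.
\end{proof}

We insert Lemmas \ref{light}--\ref{overlap} in (\ref{master}) and use (\ref{ref}). For $L$ larger than an absolute constant, the result is
\begin{equation}
(1+u)\,s\,[z-K(s)]\ \ge\ \epsilon\big[\E\omega+\Sigma+(\bar\gamma-\gamma)t^\ell\big]\ \ge\ 0 .
\label{final}
\end{equation}
This is the announced inequality form of the cavity equation. It gives $z\ge\Lambda$ for all $z\in(\rho,z_0]$, so $\rho=\Lambda$.

To identify $G$, let $z\downarrow\Lambda$. Then $\E\omega\to0$ by (\ref{final}). Since $\omega\ge\tau^2/2$ where $x>\tau$, and $x$ increases as $z$ decreases, we have $x\le\tau$ almost surely at $z=\Lambda$. All the series therefore converge at $z=\Lambda$, and (\ref{final}) holds there. It forces $x_v=\mu$ at every vertex, $S_e=0$ on every edge, and $\bar\gamma=\gamma$.

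Thus every loop of $G$ has length $\ell$ and lies in $\cC$. By admissibility $G$ contains no theta graph, so its loops are glued in a tree-like way and $D_C=0$. By (\ref{delta}), $c_e=c_0+\Delta$ on loops, while $c_e=c_0$ on the other edges. Equation (\ref{vertex}) now shows that all vertices lie on the same deterministic number of loops, which must be $\gamma$. Hence $\gamma$ is an integer, $\gamma\le d/2$ and $G=T_\gamma$. This proves Theorem \ref{main}, apart from the construction of optimal graphs.

\paragraph{Graphs with a given clustering coefficient}

Theorem \ref{tri} needs no expansion. Put $\nu=\cl q$, $n=q-\nu$, $f=n^{-1/2}$ and $z_*=\nu+2\sqrt n$. The hypothesis reads
\begin{equation}
n-2\sqrt n-2qf>0,
\label{hyp}
\end{equation}
and it implies $f<1/2$. For $z>\rho$ let $\mathcal{G}=(z-A)^{-1}$ and $F_{ab}=\mathcal{G}_{ab}/\mathcal{G}_{bb}$. This is the generating function of the ordinary walks from $a$ that stop on first reaching $b$ \cite{Woess}. It satisfies $zF_{ab}=\sum_{c\sim a}F_{cb}$ for $a\ne b$. Moreover $(F_{cb}-F_{ca}F_{ab})\mathcal{G}_{bb}\ge0$ is the generating function of the ordinary walks from $c$ to $b$ that avoid $a$. On edges $1/z\le F\le z$, so by monotone convergence we may set $z=\rho$.

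For an edge $ab$, split the other neighbors of $a$ into the $\nu_{ab}$ that are adjacent to $b$ and the $n_{ab}=q-\nu_{ab}$ that are not. Then
\begin{equation}
z\ge\frac1{F_{ab}}+\sum_{c\ \rm adjacent}\frac{F_{cb}}{F_{ab}}+\sum_{c\ \rm not\ adjacent}F_{ca}.
\label{F}
\end{equation}
In this part $\E$ averages over a uniformly chosen directed edge $e$ at the root. Average (\ref{F}), pairing each term of the first sum with its reciprocal. This gives
\[
z\ge\E F^{-1}+\nu+\E[n_eF].
\]
Next multiply (\ref{F}) by $F_{ab}$ before averaging, and use $FF'\ge3f^2-f^3/F-f^3/F'$, which is the inequality of arithmetic and geometric means. With $\psi=(F-f)^2/F$ we get
\[
z\,\E F\ge1+\E[\nu_eF]+\E\big[n_e(2fF-f^2-2f\psi)\big].
\]
Add $1-2f$ times the first inequality to the second. Since $\nu_e+n_e=q$, $f^2\E n_e=1$ and $F^{-1}=n(\psi-F+2f)$, the sum is
\begin{equation}
(z-z_*)(1-2f+\E F)\ge\E\big[(n-2\sqrt n-2fn_e)\psi\big].
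\end{equation}
By (\ref{hyp}), $\rho\ge z_*$.

If $\rho=z_*$, then $F=f$ on all edges. Equation (\ref{F}) becomes $(\nu_e-\nu)(1-f)\le0$, so $\nu_e=\nu$ and (\ref{F}) is an equality on every edge. Also $1/\mathcal{G}_{bb}=z_*-df>0$. Hence the middle vertex of every induced path $c,a,b$ separates its ends. Every two-connected block of $G$ is then a clique, necessarily of size $\nu+2$. This proves Theorem \ref{tri}, apart from the construction.

\paragraph{Optimal graphs and loops of even length}

Let $T$ be an infinite tree of finite blocks glued at vertices. Given $s>0$, each block $B$ has a unique positive definite matrix $M_B=\mathrm{diag}(\alpha_v)-A_B$ whose inverse has diagonal entries $s$. It is found by minimizing the strictly convex function $s\sum\alpha_v-\log\det M_B$. Write $sr_e$ for the entry of $M_B^{-1}$ on an edge $e$, and suppose that
\[
K_T(s)=\frac1s+\sum_{e\ni v}r_e
\]
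does not depend on $v$. Let $v(B)$ be the vertex of $B$ closest to a root $o$, and let $\Pi_v$ project on the vertex $v$. Then
\[
K_T(s)-A=s^{-1}\Pi_o+\sum_B\big(M_B-s^{-1}\Pi_{v(B)}\big).
\]
Every summand is positive semidefinite, so $\|A\|\le K_T(s)$. This is one half of the familiar formula for the norm of a free product \cite{Woess}.

We need finite graphs converging to $T$ with $\limsup\lambda_2\le\inf_sK_T(s)$. It suffices to have one finite multigraph, built from the blocks and covered by $T$, whose nontrivial eigenvalues are at most $\inf_sK_T(s)$. Indeed, take a random lift of its vertex--block incidence graph. By the theorem of Bordenave and Collins \cite{BC}, the new eigenvalues are at most $\|A_T\|+o(1)$ with high probability. The numbers of short cycles in a random lift are asymptotically independent Poisson variables \cite{GJR}, so the lift exceeds any fixed girth with probability bounded away from zero. A diagonal choice gives simple graphs with the required properties.

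For $T_\gamma$ and for trees of cliques, the finite multigraph is supplied by Marcus, Spielman and Srivastava \cite[Theorems 2.7, 3.4 and 4.1]{MSS}. Let $A_1,\dots,A_J$ be adjacency matrices of regular graphs of equal order, and let $\alpha_i(s)>\|A_i\|$ be the point at which the normalized trace of the resolvent of $A_i$ equals $s$. Their results give permutation matrices $P_i$ with
\[
\lambda_2\Big(\sum_iP_iA_iP_i^T\Big)\le\inf_{s>0}\Big[\sum_i\alpha_i(s)-\frac{J-1}s\Big].
\]
If each $A_i$ is a disjoint union of copies of one block, the bracket is $K_T(s)$. For $T_\gamma$ this is (\ref{K}). For cliques of size $\nu+2$ it is $1/r+\nu+(q-\nu)r$, with $r\in(0,1)$ the common value of the $r_e$, and its minimum is $z_*$. This completes the proofs of Theorems \ref{main} and \ref{tri}. Related existence results for free products are in \cite{MO,BJ}.

We turn to Theorem \ref{even}. Let $\ell$ be even, and let $B$ be the theta graph with three paths of length $\ell/2$. Form a tree $T$ in which each vertex occupies every position of $B$ exactly $k/(3\ell)$ times and lies on $k$ further single edges. This tree is $2k$-regular and has $k$ loops through each vertex. It covers a multigraph with one vertex, so the lifting argument applies.

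For any block, the cofactor expansion of $\mathcal{G}=M_B^{-1}$ gives $\mathcal{G}_{ab}=\sum_P\det\mathcal{G}_P$. The sum runs over the simple paths from $a$ to $b$, and $\mathcal{G}_P$ is the principal submatrix on the vertices of $P$. On an edge this says
\begin{equation}
sr_e+(sr_e)^2=s^2+X_e,\qquad X_e=\sum_{C\ni e}\det\mathcal{G}_C .
\label{conc}
\end{equation}
Thus $r_e$ is an increasing, strictly concave function of $X_e$. A single edge has $X_e=0$, and a single loop has $X_e=\det\mathcal{H}$ with $\mathcal{H}=(\alpha-A_\ell)^{-1}$. In the theta graph, $X_e=2\det\mathcal{G}_C$ on all edges by symmetry, so the $r_e$ have a common value $r$.

We claim that $r+r_\infty<2r_\ell$. This is clear if $r\le r_\ell$. Otherwise, concavity of $\log\det$ gives
\[
\log\det\mathcal{G}_C-\log\det\mathcal{H}\le\mathrm{Tr}\big[(\alpha-A_\ell)(\mathcal{G}_C-\mathcal{H})\big]=-2\ell s(r-r_\ell)<0 .
\]
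Then $X_e<2\det\mathcal{H}$, and the claim follows from the concavity in (\ref{conc}).

Hence $K_T(s)=1/s+k(r+r_\infty)<K(s)$ for every $s$. The infimum of $K$ is attained, since $K$ tends to $\infty$ and to $d$ at the two ends of its domain and is less than $d$ at $\alpha=3$. Therefore $\inf K_T<\Lambda$.

For $\ell=k=3$, use one clique of size four and three single edges at every vertex. There are three triangles through each vertex, and $K_T(1/2)=3\sqrt2+\sqrt3-1<5=\Lambda(6,3,3)$. This proves Theorem \ref{even}.

\paragraph{Structural and dynamical properties}

Let $g=1-\lambda_2/d$ be the spectral gap. Under the hypotheses of Theorem \ref{main}, $\limsup g\le1-\Lambda/d$. In this range, the gaps computed in \cite{MNB} for undirected Husimi graphs are therefore the largest that any arrangement of an admissible family of the same size can achieve. Theorem \ref{tri} gives, under its hypothesis,
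\[
\limsup g\le\frac1d\Big(\sqrt{(1-\cl)(d-1)}-1\Big)^2 .
\]
For bipartite graphs the eigenratio that governs synchronization \cite{Pec} equals $2/g$, so Theorem \ref{main} bounds it from below as well.

The lower bounds used only the local limit. They therefore hold with $\lambda_2$ replaced by $\lambda_j$ for any $j=o(N)$. Since local convergence determines the eigenvalue distribution, an optimal sequence has the whole spectral density of the Husimi tree, and not just its upper edge.

If every vertex lies on a loop of length at most $\ell$, a greedy choice gives at least $N/\ell$ linearly independent loops. For $q^\ell\ge M$, the case $\gamma=1$ thus extends Paschke's bound \cite{Paschke} to large finite regular graphs without any symmetry.

\paragraph{Conclusions}

For all but finitely many $(d,\ell)$, we have determined the largest limiting spectral gap of $d$-regular graphs with an admissible family of loops as dense as that of a Husimi tree, and shown that this tree is the only optimal local structure. Uneven loop densities and overlaps are always unfavorable in this range, unless the family contains theta graphs with three equal paths. For triangles we have obtained an explicit bound that reaches clustering coefficients of order one.

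The constant $M$ is effective, but we have not computed it, and we do not know the full list of exceptional pairs. The optimum at non-integer $\gamma$ remains open, as does the optimum for even $\ell$ when all loops are counted.

\end{document}
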